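# Worst-case Order of Greedy Frequency-limited $\mathcal H_2$-Model Order Reduction

Claude

*Autonomous unpublished manuscript*

**Summary.** In this paper, we determine the worst-case cost of selecting interpolation points greedily in the frequency-limited cumulative reduction scheme (FLCURE) of Zulfiqar, Sreeram, and Du. We consider real stable single-input single-output systems, a bounded frequency interval, exact arithmetic, and fixed tolerances $0<\varepsilon<\tau<1$. Suppose that some stable model of order $r$ has relative error at most $\varepsilon$. We show that adding the best pair of points at each step can require $e^{(\kappa+o(1))r}$ states to reach the relative error $\tau$, and never requires more. The constant $\kappa\in[\pi/2,\pi]$ is given explicitly for every interval, and it equals $\pi$ for low-pass intervals. Adding up to $\alpha r$ points per step is still exponential for every fixed $\alpha<1$. For every fixed $\alpha>1$, polynomially many steps of size at least $\alpha r$ suffice, even if each step only repeats a single pair.

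**Keywords:** $\mathcal H_2$-norm, greedy algorithm, limited frequency interval, lower bound, pseudo-optimal

## 1 Introduction

Model order reduction replaces a large dynamical system by a reduced-order model (ROM) with a similar input-output behavior. Often this similarity is needed only within a frequency interval. Gawronski and Juang adapted balanced truncation to this situation in [2], and Petersson and Löfberg studied the corresponding $\mathcal H_2$-optimal problem in [3].

Optimizing all the poles of a ROM together is a nonconvex problem. Panzer, Jaensch, Wolf, and Lohmann proposed to optimize two poles at a time and to keep those already chosen [4, 5]. Their ROM is stable, and its $\mathcal H_2$-error decreases monotonically. Zulfiqar, Sreeram, and Du obtained the same properties on a frequency interval with FLCURE [1], which builds on [6]. They also sketched a greedy two-parameter selection of the interpolation points [1, Section 4.3.2], and they pointed out that monotonicity gives no information on the speed of decay.

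The general theory of greedy approximation does not settle this speed. Adaptive Fourier decomposition and its pre-orthogonal variant converge at the rate $O(n^{-1/2})$ for targets with an absolutely summable expansion in normalized kernels [7, 8]. The constant depends on that expansion, and not on the order of a good ROM. Greedy rational approximation on an interval is studied in [9]. Natarajan [10] and Das and Kempe [11] compare greedy selection with the best sparse approximation, but their spectral bounds degenerate when poles may coalesce. It has also long been known that specially designed dictionaries can mislead a greedy method [12]. To our knowledge, no comparison of greedy FLCURE with the best stable ROM of a given order has been available.

In this paper, we make this comparison for real stable single-input single-output (SISO) systems and fixed tolerances. On the interval $[\omega_1,\omega_2]$, the worst-case order that the greedy scheme needs to compete with a stable ROM of order $r$ is $e^{(\kappa+o(1))r}$, where

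$$
\kappa=\pi\sup_{\omega_1<\omega<\omega_2}\frac{\omega\sqrt{(\omega^2-\omega_1^2)(\omega_2^2-\omega^2)}}{(\omega_2-\omega_1)(\omega^2+\omega_1\omega_2)}. \tag{1}
$$

For instance, on a low-pass interval, a system can be within 1% of a stable model of order $r$, while every greedy run still has 99% error at order $e^{(\pi-o(1))r}$. On the whole frequency axis, $O(r^2)$ states suffice. We further show that the number of steps changes from exponential to polynomial when the step size passes $r$. The precise statement is Theorem 1.

Two classical ideas enter the proofs. One is the Carleman–Goluzin–Krylov quenching function [13]. The other is the use of area integrals to estimate rational functions, as in the work of Dyn'kin [14].

## 2 Preliminaries

Let $0\le\omega_1<\omega_2<\infty$, $\Omega=\{\omega:\omega_1\le|\omega|\le\omega_2\}$, and $K=j\Omega$. The $\mathcal H_{2,\Omega}$-norm $\|\cdot\|$ is induced by the inner product

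$$
\langle f,h\rangle=\frac1{2\pi}\int_\Omega f(j\omega)\overline{h(j\omega)}\,d\omega
$$

on $L^2(K)$. A function is *real* if $f(\bar s)=\overline{f(s)}$. A *model* is a real, stable, strictly proper, scalar rational function. We write $\mathrm{opt}_r(H)$ for the infimum of $\|H-H_r\|$ over all models $H_r$ of order at most $r$. The letter $C$ denotes positive constants that depend only on $\Omega$.

### 2.1 Conditions for Pseudo-optimality

An *interpolation set* is a finite multiset in the open right half-plane that is closed under conjugation. Unions add multiplicities. A *pair* is an interpolation set with two elements. For an interpolation set $Z$, let $\Pi_Z$ be the orthogonal projection onto

$$
V_Z=\Big\{P(s)\big/\textstyle\prod_{\sigma\in Z}(s+\sigma):\ \deg P<|Z|\Big\}.
$$

For $f\in L^2(K)$, define

$$
T_f(z)=\frac1{2\pi}\int_\Omega\frac{f(j\omega)}{z-j\omega}\,d\omega,\qquad z\in D=(\mathbb C\cup\{\infty\})\setminus K .
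$$

The function $T_H$ is denoted by $T_\Omega$ in [1]. Superscripts $+$ and $-$ denote boundary values on $K$ from the right and from the left. Extend $f$ by zero to the imaginary axis. Then $T_f^+$ and $-T_f^-$ are the restrictions to $K$ of its orthogonal projections onto the Hardy spaces of the right and left half-planes. Thus $T_f^+-T_f^-=f$ and $\|T_f^\pm\|\le\|f\|$.

Put $\psi^*(z)=\overline{\psi(-\bar z)}$. By checking the basis functions $(s+\bar\sigma)^{-n}$, one finds

$$
\langle f,\psi\rangle=-\sum\operatorname{Res}\,(T_f\psi^*),\qquad \psi\in V_Z, \tag{2}
$$

where the sum is over the distinct points of $Z$. In particular, $f\perp V_Z$ if and only if $T_f$ vanishes on $Z$, counting multiplicities.

### 2.2 Literature Review

#### 2.2.1 FLCURE [1]

Let $H$ be a model and $Z$ the accumulated interpolation set. The state transfer functions of the FLCURE ROM form a basis of $V_Z$. In the notation of [1], its output matrix satisfies $C\hat P_\Omega=C_rP_{r,\Omega}$, which are the normal equations in this basis. The ROM is therefore $\Pi_ZH$.

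Let $E=H-\Pi_ZH$. The *gain* of a further interpolation set $A$ is the resulting decrease in the squared error, i.e.,

$$
\|\Pi_{Z\cup A}H\|^2-\|\Pi_ZH\|^2=\|\Pi_{Z\cup A}E\|^2 .
$$

#### 2.2.2 Optimization-based Selection [1, 4]

The rule in [1, Section 4.3.2] maximizes the gain over the points $a\pm\sqrt{a^2-b}$ with $a,b>0$, that is, over all pairs. We also allow longer steps. A *$(\mu,k)$-block* is a union of $\mu$ pairs, not necessarily distinct, each repeated $k$ times. Its size is $\ell=2\mu k$.

A *greedy run* starts from $Z=\emptyset$. At each step it adds a block whose gain is at least $1-1/(2\mu)$ times the supremum over all $(\mu,k)$-blocks. This includes exact maximization, and it is meaningful when the supremum is not attained. The rule of [1] has $\mu=k=1$.

## 3 Properties of the Pseudo-optimal Error

In this section, we derive estimates that are uniform in the accumulated set $Z$. Standard facts on Green's functions and harmonic measure can be found in [15].

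Let $g$ be the Green's function of $D$, with singularity $-\ln|z-\sigma|$, and let $G_Z(z)=\sum_{\sigma\in Z}g(z,\sigma)$. The scalar form of the matrix logarithm used in [1] is $\mathscr F=-T_1$. Put $u=1-2\operatorname{Re}\mathscr F$. Then $0<u<2$ on $D$, and $u\ge1$ outside the open left half-plane. Moreover, $u^-=0$ and $u^+=2$ away from the endpoints of $K$. For $x>0$,

$$
u(-x+j\omega)=\frac1\pi\int_{\mathbb R\setminus\Omega}\frac{x\,d\nu}{x^2+(\nu-\omega)^2}. \tag{3}
$$

Let $\varphi:X\to D$ be a conformal map, where $X$ is the unit disc if $\omega_1=0$ and an annulus centered at $0$ otherwise. By reflection, $\varphi$ extends analytically across $\partial X$. The boundary covers $K$ twice, and $\varphi'$ vanishes at the preimages of the endpoints. Since $D$ is symmetric about the imaginary axis, we may assume that the left half-plane corresponds to $X_-=X\cap\{\operatorname{Re}\zeta<0\}$. Define

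$$
d(\zeta)=\operatorname{dist}(\zeta,\partial X),\qquad w(\varphi(\zeta))=\big(d(\zeta)|\varphi'(\zeta)|\big)^{1/2}.
$$

We call $f$ *regular* if $T_f$ extends continuously to each side of $K$, except at the endpoints, where it grows at most logarithmically. Smooth functions on $K$ are regular. For regular $f\perp V_Z$, put

$$
M_Zf=w\,|T_f|\,e^{G_Z},
$$

extended by continuity to $Z$ and $\infty$.

**Lemma 1.** *If $f\perp V_Z$ is regular, then $M_Zf\le C\|f\|$. If $\psi\in V_Z$, then $w|\psi^*|\le Ce^{G_Z}\|\psi\|$.*

*Proof.* Put

$$
F=|T_f\circ\varphi|^2\,|\varphi'|\,e^{2G_Z\circ\varphi}. \tag{4}
$$

The zeros of $T_f$ on $Z$ cancel the singularities of $e^{G_Z}$, and its zero at $\infty$ cancels the double pole of $\varphi'$. Hence $F$ is locally the modulus of an analytic function. It is continuous on $\overline X$, and $\int_{\partial X}F\,|d\zeta|\le4\pi\|f\|^2$. The Poisson kernel of $X$ at $\zeta$ is at most $C/d(\zeta)$, so $d\cdot F\le C\|f\|^2$. The second claim follows in the same way, with $\psi^*$ and $-G_Z$ in place of $T_f$ and $G_Z$. ∎

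The next lemma shows that the gain of $A$ is controlled by the region where $G_A$ is large.

**Lemma 2.** *Let $f\perp V_Z$ be regular, let $A$ be a nonempty interpolation set, and let $t\ge1$. Then*

$$
\|\Pi_{Z\cup A}f\|\le C|A|\,e^t\sup_{G_A(z)\ge t}M_Zf(z).
$$

*Proof.* Let $M$ be the supremum, and let $\psi\in V_{Z\cup A}$ have unit norm. The function $h=((T_f\psi^*)\circ\varphi)\varphi'$ is meromorphic on $X$, with poles only in $\varphi^{-1}(A)$.

Put $v_t=\min(G_A\circ\varphi,t)$ and $\chi=v_{t+1}-v_t$. Then $\chi$ is Lipschitz, has compact support in $X$, and equals $1$ near the poles. By (2) and Stokes' formula,

$$
|\langle f,\psi\rangle|=\frac1\pi\Big|\int_Xh\,\bar\partial\chi\Big|,
$$

where integrals over $X$ are with respect to area. On the support of $\nabla\chi$ we have $t\le G_A\circ\varphi\le t+1$. There $v_1=1$, and Lemma 1 gives $|h|\le Ce^tM/d$. Therefore,

$$
|\langle f,\psi\rangle|\le Ce^tM\Big(\int_X|\nabla\chi|^2\Big)^{1/2}\Big(\int_X\frac{v_1^2}{d^2}\Big)^{1/2}.
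$$

The flux of $G_A\circ\varphi$ through each regular level set is $2\pi|A|$. The coarea formula thus gives $\int|\nabla\chi|^2=\int|\nabla v_1|^2=2\pi|A|$. Hardy's inequality $\int v^2/d^2\le C\int|\nabla v|^2$, valid for $v\in H_0^1(X)$, completes the proof. ∎

**Lemma 3.** *Let $f\perp V_Z$ be regular with $\|f\|\le1$. If $M_Zf\le\gamma$ in the right half-plane, where $0<\gamma\le1$, then $M_Zf\le C\gamma^{\min(u,1)}$ on $D$.*

*Proof.* It suffices to consider $z=\varphi(\zeta)$ with $\zeta\in X_-$. Let $m$ be the harmonic measure of $X_-$ at $\zeta$, and let $L=X\cap j\mathbb R$. By (3), $m(L)=u(z)$. Put $\Gamma=\gamma$ on $L$ and $\Gamma=1$ on the rest of $\partial X_-$. With $F$ as in (4), the subharmonicity of $\ln F$ and Jensen's inequality give

$$
\sqrt{F(\zeta)}\le\gamma^{u(z)}\int_{\partial X_-}\frac{\sqrt F}{\Gamma}\,dm .
$$

We show that the integral is at most $Cd(\zeta)^{-1/2}$. On $\partial X$, the measure $m$ is dominated by the harmonic measure of $X$. The bound for this part follows from the Cauchy–Schwarz inequality and the proof of Lemma 1.

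For $\zeta'\in L$, the hypothesis and continuity give

$$
\frac{\sqrt{F(\zeta')}}{\gamma}\le d(\zeta')^{-1/2}\le\sqrt2\sum_c\operatorname{Re}\big[(c-\zeta')^{-1/2}\big],
$$

where $c$ runs over the two or four endpoints of $L$. The last sum is positive and harmonic in $X_-$. Its integral is therefore at most its value at $\zeta$, which is at most $4d(\zeta)^{-1/2}$. ∎

We now compare $G_A$ with $u$. This comparison produces the constant (1).

**Lemma 4.** *For every $\delta\in(0,1)$ there is $u_0=u_0(\Omega,\delta)\in(0,1)$ such that the following statements hold for all interpolation sets $A$:*

1. *If $u(z)\le u_0$, then $G_A(z)\le\frac12(1+\delta)\kappa|A|\,u(z)$.*
2. *If $u(z)\le1-\delta$, then $G_A(z)\le|A|\ln(1+4/\delta)$.*

*Proof.* 1. Let $z=-x+j\omega$ with $x>0$. We have $G_A(z)=\frac12\sum_{\sigma\in A}\big(g(z,\sigma)+g(z,\bar\sigma)\big)$. Each summand is harmonic in $\sigma$ in the right half-plane and vanishes for $\sigma\in K$. By the maximum principle, it suffices to bound it for $\sigma=j\nu$, where $\nu\in(\mathbb R\cup\{\infty\})\setminus\Omega$.

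Let $\Xi(z)=\sqrt{(z^2+\omega_1^2)/(z^2+\omega_2^2)}$, with positive real part on $D$, and let $y=\Xi(j\nu)$. Then $y\ge1$ or $0<y\le\omega_1/\omega_2$. Comparing singularities and boundary values gives

$$
g(z,j\nu)+g(z,-j\nu)=U_y(z):=\ln\left|\frac{y+\Xi(z)}{y-\Xi(z)}\right|.
$$

Let $\partial_n$ denote the normal derivative at $j\omega$ into the left half-plane. For $\omega_1<\omega<\omega_2$, put $p=\omega^2-\omega_1^2$, $q=\omega_2^2-\omega^2$, and $\xi=\sqrt{p/q}$. The Cauchy–Riemann equations and (3) give

$$
\partial_nU_y=\frac{d}{d\omega}\,2\arctan\frac\xi y=\frac{2y\xi}{y^2+\xi^2}\,\frac{\omega(p+q)}{pq},\qquad
\partial_nu=\frac2\pi\Big(\frac{\omega_2}q+\frac{\omega_1}p\Big).
$$

Their ratio is

$$
R(\omega,y)=\frac{\partial_nU_y}{\partial_nu}=\pi\,\frac{y\xi}{y^2+\xi^2}\cdot\frac{\omega(\omega_1+\omega_2)}{\omega^2+\omega_1\omega_2}, \tag{5}
$$

and (1) says that $\kappa=\sup_\omega R(\omega,1)$. In fact, $R(\omega,y)\le\kappa$ for all the above values of $y$:

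- If $y\ge1$ and $\xi\le1$, then $R(\omega,y)\le R(\omega,1)$.
- If $y\ge1$ and $\xi>1$, then $\omega>\omega_*=\sqrt{(\omega_1^2+\omega_2^2)/2}$. The first fraction in (5) is at most $1/2$, and the second decreases beyond $\omega_*$. Hence $R(\omega,y)\le R(\omega_*,1)$.
- If $y\le\omega_1/\omega_2$, then the substitution $(\omega,y)\mapsto(\omega_1\omega_2/\omega,\ \omega_1/(\omega_2y))$ preserves $R$ and leads to one of the previous cases.

By symmetry and continuity, $\partial_nU_y\le\kappa\,\partial_nu$ at every interior point of $\Omega$.

Now let $l=\operatorname{dist}(\omega,\mathbb R\setminus\Omega)$, and suppose that $l>0$. The Herglotz representation of the positive harmonic function $U_y$ shows that $U_y(-x+j\omega)/x$ is nonincreasing in $x$. Together with (3), this gives

$$
U_y(z)\le x\,\partial_nU_y\le\kappa x\,\partial_nu\le\kappa\,(1+x^2/l^2)\,u(z).
$$

Finally, $\mathbb R\setminus\Omega$ occupies a fixed positive proportion of every interval centered in its closure. Taking the interval of radius $x+l$ centered at a point nearest to $\omega$, we obtain $u(z)\ge x/(C(x+l))$ from (3). This holds also when $l=0$. For small $u_0$, the condition $u(z)\le u_0$ therefore forces $l>0$ and $x^2/l^2\le\delta$.

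2. The function $\mathscr F$ maps $D$ into the strip $|\operatorname{Re}s|<1/2$, and $|\mathscr F(z)-\mathscr F(\sigma)|\ge\delta/2$ for $\sigma\in A$. Lindelöf's principle, applied with the half-plane $\operatorname{Re}s<1/2$, gives $g(z,\sigma)\le\ln\big(1+2/|\mathscr F(z)-\mathscr F(\sigma)|\big)$. ∎

**Remark 1.** We have $\pi/2\le\kappa\le\pi$. The upper bound follows from $pq=\omega^2(\omega_2-\omega_1)^2-(\omega^2-\omega_1\omega_2)^2$. If $\omega_1>0$, then $R(\sqrt{\omega_1\omega_2},1)=\pi/2$. If $\omega_1=0$, then letting $\omega\to0$ gives $\kappa=\pi$.

## 4 Greedy FLCURE

In this section, we first bound the gain of a greedy step from below. We then construct systems on which every greedy run is slow. They consist of a dominant part that short steps cannot detect and many weak resonances that attract those steps.

### 4.1 Guaranteed Decay in Error

**Proposition 1.** *Let $H$ be a model, $Z$ an interpolation set, and $E=H-\Pi_ZH$. Suppose that $\mathrm{opt}_r(H)^2<(1-\eta^2)\|E\|^2$, where $r\ge1$ and $0<\eta<1$. Then the following statements hold:*

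1. *If $\kappa'>\kappa$ and $r\ge r_0(\Omega,\kappa',\eta)$, then some pair has gain at least $e^{-\kappa'r}\|E\|^2$.*
2. *If $\alpha>1$ and $\ell\ge\alpha r$ is even, then some pair repeated $\ell/2$ times has gain at least $(C_1r)^{-2\alpha/(\alpha-1)}\|E\|^2$, where $C_1=C_1(\Omega,\alpha,\eta)$.*

*Proof.* Normalize $\|E\|=1$. The mirrored poles of a nearly optimal model form an interpolation set $A$ with $|A|\le r$ and $\|\Pi_{Z\cup A}E\|>\eta$.

1. Suppose that every pair has gain less than $\gamma^2=e^{-\kappa'r}$. For $\sigma\notin Z$ in the right half-plane, put $f=\Pi_{Z\cup\{\sigma,\bar\sigma\}}E$. Then $f\perp V_Z$, $\|f\|\le\gamma$, and $T_f(\sigma)=T_E(\sigma)$. By Lemma 1,

$$
M_ZE(\sigma)=M_Zf(\sigma)\le C\gamma. \tag{6}
$$

This extends to $\sigma\in Z$ by continuity. For large $r$, Lemma 3 now gives $M_ZE\le C\gamma^{\min(u,1)}$.

Choose $\delta\in(0,1)$ with $(1+\delta)\kappa<\kappa'$, and put $t=(1+\delta)\kappa ru_0/2$. By Lemma 4, $G_A\ge t$ implies $u\ge u_0$. Lemma 2 yields

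$$
\eta\le Cr\exp\big(-\tfrac12(\kappa'-(1+\delta)\kappa)\,u_0r\big),
$$

which is false for large $r$.

2. Let $C_0$ be a constant valid in Lemmas 1 and 2. Put $C_1=\max(4C_0^2/\eta,\ e^{\alpha-1})$, and define $t\ge1$ by $e^{(\alpha-1)t}=C_1r$. By Lemma 2, there is a point $z$ with $G_A(z)\ge t$ and

$$
M_ZE(z)\ge\frac{\eta e^{-t}}{2C_0r}\ge2C_0e^{-\alpha t}.
$$

Some $\sigma\in A$ satisfies $g(z,\sigma)+g(z,\bar\sigma)\ge2t/r$. Let $B$ consist of $\ell/2$ copies of $\{\sigma,\bar\sigma\}$, so that $G_B(z)\ge\alpha t$. Put $f=\Pi_{Z\cup B}E$. Since $f\perp V_Z$ and $E-f\perp V_{Z\cup B}$, Lemma 1 gives

$$
M_ZE(z)\le M_Zf(z)+e^{-G_B(z)}M_{Z\cup B}(E-f)(z)\le C_0\|f\|+C_0e^{-\alpha t}.
$$

Hence $\|f\|^2\ge e^{-2\alpha t}=(C_1r)^{-2\alpha/(\alpha-1)}$. ∎

### 4.2 A Model Hidden from Short Steps

**Proposition 2.** *Let $\rho>0$. In each of the cases below, and for all large $r$, there is a model $H_0$ with $\|H_0\|=1$ and $\mathrm{opt}_r(H_0)\le\rho$ such that*

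$$
\|\Pi_AH_0\|\le e^{-cr}\quad\text{for all interpolation sets with }|A|\le\ell .
$$

1. *$\ell=o(r)$, and $c$ is any number in $(0,\kappa/2)$.*
2. *$\ell\le\alpha r$ with fixed $\alpha\in(0,1)$, and $c=c(\Omega,\alpha)>0$ is a suitable constant.*

*Proof.* Fix small $\delta,\rho_0>0$. Choose an open interval $I$, with closure in $(\omega_1,\omega_2)$, on which $R(\omega,1)\ge\kappa/(1+\delta)$. Let $f_0(j\omega)$ be a smooth, real-valued, even function of $\omega$, with compact support in $I\cup(-I)$ and $\|f_0\|=1$.

*Construction.* The operator $h\mapsto-T_h^-$ on $L^2(K)$ is the compression of an orthogonal projection, so it is self-adjoint. An element of its kernel, extended by zero, lies in the Hardy space of the right half-plane and vanishes on a set of positive measure. It is therefore zero. Hence the operator has dense range. Choose a smooth $h$, supported away from the endpoints of $K$, with $\|T_h^-+f_0\|\le\rho_0$. By symmetrization, we may take $h$ real. It does not depend on $r$.

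Put $n_0=\lfloor r/2\rfloor$ and $\Lambda=\kappa n_0/(1+\delta)^2$, and define

$$
\Phi=e^{\Lambda(2\mathscr F-1)}\,T_h,\qquad f=\Phi^+-\Phi^- .
$$

The exponential factor has modulus $e^{-\Lambda u}$. Thus $\Phi$ is bounded and analytic on $D$, and it vanishes at $\infty$. Cauchy's formula gives $T_f=\Phi$. Consequently $f$ is real and regular, and by Lemma 1,

$$
M_\emptyset f\le C\|h\|e^{-\Lambda u}. \tag{7}
$$

The phase $\beta(\omega)=2\operatorname{Im}\mathscr F^-(j\omega)$ is odd, and $|\beta'|=\partial_nu$. Since $u^-=0$ and $u^+=2$,

$$
\|f-f_0e^{j\Lambda\beta}\|\le\rho_0+e^{-2\Lambda}\|h\|. \tag{8}
$$

*Approximation of order $r$.* On $(\omega_1,\omega_2)$, use the variable $\theta=2\arctan\xi\in(0,\pi)$. Then $\cos\theta=(q-p)/(p+q)$ is an affine function of $\omega^2$, and $d\theta/d\omega=\partial_nU_1$. On $I$, we therefore have

$$
\Big|\Lambda\frac{d\beta}{d\theta}\Big|=\frac{\Lambda}{R(\omega,1)}\le\frac{n_0}{1+\delta}.
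$$

For $n\ge n_0$, the phases $\Lambda\beta/n\pm\theta$ have first derivatives of modulus at least $\delta/(1+\delta)$ on $I$, and their higher derivatives are uniformly bounded. Two integrations by parts show that the $n$th cosine coefficients of

$$
f_0\cos(\Lambda\beta)\qquad\text{and}\qquad \omega^{-1}f_0\sin(\Lambda\beta)
$$

are $O(n^{-2})$, uniformly in $r$ and $n\ge n_0$. Truncating the two cosine series gives real polynomials $P_0(\omega^2)$ and $P_1(\omega^2)$, with $\deg P_0,\deg P_1<n_0$, whose uniform errors are $O(1/r)$.

The real polynomial $P(s)=P_0(-s^2)+sP_1(-s^2)$ has degree less than $r$ and is within $O(1/r)$ of $f_0e^{j\Lambda\beta}$ on $K$. It is the uniform limit on $K$ of the models $P(s)/(1+s/b)^r$ as $b\to+\infty$. By (8),

$$
\big|\|f\|-1\big|\le\rho_0+o(1),\qquad \mathrm{opt}_r(f)\le\rho_0+o(1).
$$

*Size of the projections.* In case 1, take $t=1+\ell\ln(1+4/\delta)=o(r)$. By Lemma 4, $G_A\ge t$ implies $u>1-\delta$. Lemma 2 and (7) give

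$$
\|\Pi_Af\|\le\exp\Big(-\frac{1-\delta}{(1+\delta)^2}\,\frac{\kappa r}2+o(r)\Big).
$$

In case 2, take $\delta$ with $\alpha(1+\delta)^3<1$, and put $t=(1+\delta)\kappa\alpha ru_0/2$. Now $G_A\ge t$ implies $u\ge u_0$, and

$$
\|\Pi_Af\|\le\exp\Big(-\big[(1+\delta)^{-2}-\alpha(1+\delta)\big]\frac{\kappa u_0r}2+o(r)\Big).
$$

Both estimates are uniform in $A$. With suitable $\delta$, and suitable $c$ in case 2, both are $o(e^{-cr})$.

Real polynomials, and hence models, are dense among the real functions in $L^2(K)$. Replace $f$ by a model within $e^{-2cr}$ of it, and normalize. This gives $H_0$ if $\rho_0$ is small enough. ∎

### 4.3 Weak Resonances

A small first gain does not by itself imply a slow run, because the early points might make later steps more effective. The following proposition prevents this.

**Proposition 3.** *Let $\ell=2\mu k$ and $\gamma>0$. Let $H_0$ be a model with $\|\Pi_AH_0\|\le\gamma$ whenever $|A|\le\ell$. Given $m\ge1$ and distinct $\nu_1,\dots,\nu_{\mu m}\in(\omega_1,\omega_2)$, put*

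$$
H=H_0+2\gamma\sum_{i=1}^{\mu m}W_i,\qquad W_i(s)=\frac{\sqrt\lambda}{s+\lambda-j\nu_i}+\frac{\sqrt\lambda}{s+\lambda+j\nu_i}.
$$

*If $\lambda>0$ is sufficiently small, then the first $m$ gains of every greedy run on $H$ with $(\mu,k)$-blocks lie in $[\mu\gamma^2,6\mu\gamma^2]$.*

*Proof.* Suppose otherwise, and take a sequence $\lambda\to0$ with runs that violate the claim. We pass to subsequences freely. In particular, we assume that the first $m$ gains converge and that all the points chosen in these steps converge on the Riemann sphere.

The $W_i$ are asymptotically orthonormal. Each tends to zero weakly, in $L^1(K)$, and uniformly on $K$ outside any neighborhood of $\pm j\nu_i$. We say that an interpolation set *hits* $i$ if one of its points tends to $j\nu_i$. A pair hits at most one index, and if it does, both of its points tend to $K$.

We will use the following compactness property. Let $Y$ be a convergent interpolation set of fixed size, and let $\psi\in V_Y$ be bounded in norm. Write

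$$
\psi=P/Q_Y,\qquad Q_Y(s)=\prod_{\sigma\in Y}\frac{s+\sigma}{1+|\sigma|}.
$$

Along a subsequence, $Q_Y$ tends to a nonzero polynomial. The numerators have bounded degree and norm, so we may assume that they converge too. Thus $\psi$ tends to a rational function $\psi_0$, locally uniformly away from the limits of $-Y$, and weakly in $L^2(K)$. By Fatou's lemma, $\psi_0$ has no pole on $K$. If $Y$ does not hit $i$, then $\psi$ is bounded near $\pm j\nu_i$, and so $\langle W_i,\psi\rangle\to0$.

We prove by induction that all the points chosen in the first $m$ steps tend to $K$. Consider one of these steps. Let $Z$ be the set accumulated before it, whose points tend to $K$, and let $A$ be the chosen block.

*Lower bound on the gain.* There is a set $J$ of $\mu$ indices that $Z$ does not hit. For $W=\sum_{i\in J}W_i$, we have

$$
\langle H-\Pi_ZH,W\rangle\to2\gamma\mu,\qquad \|W\|^2\to\mu .
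$$

The block formed from the pairs $\lambda\pm j\nu_i$, $i\in J$, thus has gain at least $4\mu\gamma^2-o(1)$. By the greedy condition, the limiting gain of $A$ is at least $(4\mu-2)\gamma^2$.

*Upper bound on the gain.* Let $\psi$ be $\Pi_{Z\cup A}H-\Pi_ZH$ divided by its norm. Then $\psi\perp V_Z$, and the gain equals $|\langle H,\psi\rangle|^2$. Let $\psi_0$ be its limit, as above.

Let $A'$ be the interpolation set formed by the points of $A$ that do not tend to $K$. The factors of $Q_{Z\cup A}$ belonging to all the other points tend to linear factors with zeros on $K$. Their product divides the limiting numerator, since $\psi_0$ has no pole on $K$. The quotient $\tilde P$ has degree less than $|A'|$, or is zero. Hence $\psi_0$ is the uniform limit on $K$ of $\tilde P/Q_{A'}\in V_{A'}$, and

$$
|\langle H_0,\psi_0\rangle|\le\gamma\|\psi_0\|. \tag{9}
$$

Next, suppose that $A$ does not hit $i$, although $Z$ may do so. Let $\psi_1$ be the sum of the principal parts of $\psi$ at the poles tending to $\pm j\nu_i$. These poles come from $Z$, so $\psi_1\in V_Z$. Apply Cauchy's formula on small circles about $\pm j\nu_i$, inside which $\psi_0$ is analytic. It shows that $\psi_1\to0$ uniformly outside any neighborhood of these two points, and that $\psi-\psi_1$ is bounded on a fixed neighborhood of them.

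It follows that $\psi_1$ is bounded in $L^2(K)$ and tends to zero in $L^1(K)$. Therefore $\langle\psi-\psi_1,\psi_1\rangle\to0$. As $\langle\psi,\psi_1\rangle=0$, we obtain $\|\psi_1\|\to0$, and then $\langle W_i,\psi\rangle\to0$.

Let $n\le\mu$ be the number of indices that $A$ hits. By (9) and the preceding argument,

$$
|\langle H,\psi\rangle|\le\gamma\|\psi_0\|+2\gamma\sqrt n\,\|\psi-\psi_0\|+o(1).
$$

Weak convergence gives $\|\psi_0\|^2+\|\psi-\psi_0\|^2\to1$. The limiting gain is therefore at most $(4n+1)\gamma^2$.

The two bounds force $n=\mu$. Hence all the points of $A$ tend to $K$, and the induction is complete. All $m$ limiting gains lie in $[(4\mu-2)\gamma^2,(4\mu+1)\gamma^2]$, which is contained in the interior of $[\mu\gamma^2,6\mu\gamma^2]$. This is a contradiction. ∎

### 4.4 Worst-case Order

Fix $0<\varepsilon<\tau<1$. For a greedy run with $(\mu,k)$-blocks, consider the number $|Z|$ of states at which the error is first at most $\tau$. Let $N(r)$ be the supremum of this number over all runs and all models $H$ with $\|H\|=1$ and $\mathrm{opt}_r(H)\le\varepsilon$. The parameters $\mu$ and $k$, and hence $\ell=2\mu k$, may depend on $r$.

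**Theorem 1.** *For fixed $\Omega$, $\varepsilon$, and $\tau$, the following statements hold:*

1. *If $\ell=o(r)$, and in particular for the rule of [1], then*
$$
\lim_{r\to\infty}\frac{\ln N(r)}r=\kappa .
$$
2. *If $\ell\le\alpha r$ with fixed $\alpha\in(0,1)$, then $N(r)\ge e^{cr}$ for all large $r$, where $c=c(\Omega,\alpha)>0$.*
3. *If $\ell\ge\alpha r$ with fixed $\alpha>1$, then $N(r)\le C_2\,\ell\,r^{2\alpha/(\alpha-1)}$, where $C_2=C_2(\Omega,\alpha,\varepsilon,\tau)$.*

*The lower bounds in parts 1 and 2 hold for every greedy run on suitably chosen models.*

*Proof.* Put $\eta^2=1-\varepsilon^2/\tau^2$. Proposition 1 applies as long as $\|E\|>\tau$. A single pair repeated $\ell/2$ times is a $(\mu,k)$-block, and a greedy step achieves at least half of the gain of any block.

For $\kappa'>\kappa$ and large $r$, each such step therefore multiplies $\|E\|^2$ by at most $1-\frac12e^{-\kappa'r}$. Thus

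$$
N(r)\le\ell\,\big(1+4e^{\kappa'r}\ln(1/\tau)\big),
$$

which proves the upper bound in part 1. The same argument with part 2 of Proposition 1 proves part 3.

For the lower bounds, fix a small $\rho>0$, and take $H_0$ and $c$ from Proposition 2. Apply Proposition 3 with

$$
\gamma=e^{-cr},\qquad m=\big\lfloor\rho^2/(4\mu\gamma^2)\big\rfloor .
$$

For large $r$ we have $\mu\le r$, and so $m\ge1$. As $\lambda\to0$, $\|H-H_0\|^2$ tends to $4\gamma^2\mu m\le\rho^2$. For small $\lambda$, it follows that $\|H\|\ge1-2\rho$ and $\mathrm{opt}_r(H)\le3\rho$. After $m$ steps of any greedy run,

$$
\|H-\Pi_ZH\|^2\ge\|H\|^2-6\mu\gamma^2m\ge\|H\|^2-\tfrac32\rho^2 .
$$

If $\rho$ is small enough in terms of $\varepsilon$ and $\tau$, then $\mathrm{opt}_r(H)\le\varepsilon\|H\|$, while the error still exceeds $\tau\|H\|$. At this point the ROM has

$$
m\ell\ge2\mu m\ge\tfrac14\rho^2e^{2cr}
$$

states. Rescaling $H$ does not change its greedy runs. This proves part 2, and letting $c$ tend to $\kappa/2$ completes part 1. ∎

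**Remark 2.** Part 3 allows $\mu=1$. The two-parameter search of [1] thus needs only polynomially many steps if each candidate pair is evaluated, and then added, with multiplicity at least $\alpha r/2$. By part 2, optimizing $0.99r$ points freely at each step does not achieve this.

**Remark 3.** The exponential cost does not occur on the whole frequency axis. In that case, let $D$ be the right half-plane and $X$ the disc. Then $T_f=f$ for stable strictly proper rational $f$, and Lemmas 1 and 2 hold with the same proofs. Estimate (6) now covers all of $D$. Lemma 2 with $t=1$ gives a pair with gain at least $\eta^2\|E\|^2/(Cr)^2$, so $O(r^2)$ states suffice when $\mu=k=1$. We include this only for comparison. It is closely related to the Bernstein-type inequalities for rational functions in [14, 16].

### 4.5 Adaptive Selection of Order

The stopping rule in [1, Section 4.2] monitors the slope, with respect to the order, of

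$$
\epsilon_c^{(i)}=\|H_c^{(i)}-H_c^{(i-1)}\|\big/\|H_c^{(i-1)}\|,
$$

where $H_c^{(i)}$ is the $i$th ROM. For the systems constructed above, Proposition 3 gives $\epsilon_c^{(i)}\le\sqrt{6/(i-1)}$ for $2\le i\le m$. Fix any positive slope tolerance and any required number of consecutive iterations. For large $r$, the rule then stops after a number of steps bounded independently of $r$, with relative error above $\tau$.

Proposition 1 supplies a valid replacement. Let $\kappa'>\kappa$ and $r\ge r_0(\Omega,\kappa',\eta)$. If every pair has gain less than $e^{-\kappa'r}\|E\|^2$, then

$$
\|E\|\le(1-\eta^2)^{-1/2}\,\mathrm{opt}_r(H).
$$

Proposition 2, with $Z=\emptyset$, shows that this test is invalid for every $\kappa'<\kappa$.

## 5 Examples

In this section, we evaluate the exponent for the rule of [1] from (1) and (5).

**Example 1: Low-pass Interval.** If $\omega_1=0$, the base of the exponential is $e^\kappa=e^\pi\approx23.14$. The oscillating factor in Proposition 2 is

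$$
e^{j\Lambda\beta(\omega)}=\Big(\frac{\omega_2+\omega}{\omega_2-\omega}\Big)^{j\Lambda/\pi},
$$

with $\Lambda$ slightly below $\pi r/2$. Its phase increases with frequency, so the hidden model behaves like a time advance within the interval. A stable model with $r$ poles can imitate it, but any two stable poles capture only an exponentially small part of it.

**Example 2: Narrow Intervals.** If $\omega_1>0$, then Remark 1 and (5) give

$$
\frac\pi2\le\kappa\le\frac\pi2\cdot\frac{\omega_1+\omega_2}{2\sqrt{\omega_1\omega_2}}.
$$

For both intervals used in [1], namely $[10,11]$ and $[5,6]$ rad/sec, the base $e^\kappa$ lies between $4.81$ and $4.85$.

## 6 Conclusion

For real stable SISO systems and fixed tolerances, greedy FLCURE needs $e^{(\kappa+o(1))r}$ states in the worst case to compete with a stable ROM of order $r$. Exact optimization of each step does not remove this cost, whereas steps of size at least $\alpha r$ with $\alpha>1$ make the number of steps polynomial.

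The extremal systems have large order and very lightly damped modes, and their gain outside the interval is unrestricted. The results therefore do not predict typical behavior, and they do not concern the heuristic selection used in the experiments of [1]. We have not determined the exact exponent for steps of size $\alpha r$ with $0<\alpha<1$.
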